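# The Computational Boundary of Exact Inference in Exponential Family Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture models and linear Gaussian models can be evaluated exactly, and the theory of conjugated harmoniums explains why. It leaves open whether other models can be evaluated exactly by other means. We address this question for models with conditionally independent observables and freely learnable interactions. We call inference exact if $b$ bits of the log-normalizer can be computed in time polynomial in $b$ and the size of the model.

We first consider Bernoulli, Poisson or other standard non-Gaussian observables, together with *any* sub-Gaussian prior that has a superpolynomial number $N$ of distinguishable states. Under the exponential time hypothesis, exact inference is then impossible. Under its strong form, and for regularly growing $N$, no algorithm improves on the exponent of summing over all $N$ states. We deduce that, for bounded priors of this kind, inference is exact if and only if the model is conjugated to a tractable exponential family. We then prove that with independent, identically distributed latent variables, every model other than factor analysis is #P-hard. Finally, we extend the lower bounds to gradients and to randomly drawn parameters.

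## 1. Introduction

A latent variable model (LVM) explains observations $X$ by unobserved causes $Z$, and using one requires an integral over $Z$. This integral normalizes the posterior of a directed model and the density of an undirected one, and its gradient drives learning. For mixtures and linear Gaussian models it can be evaluated exactly. For Poisson factor analysis, item response models, sparse coding and restricted Boltzmann machines, it is approximated by sampling, quadrature or variational methods [23].

Sokoloski [18] asked where the boundary between these two situations lies, and proposed conjugation as the answer. Building on exponential family harmoniums [24] and conjugate priors [10], that paper derives an equation that holds precisely when the prior and posterior share an exponential family. The equation reduces the integral to the log-partition function of that family. This explains the known exact algorithms, but it does not exclude others. A model that violates the equation might still be evaluated by a determinant or a dynamic program, especially if its prior were designed for the purpose.

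Known lower bounds do not close this gap. Inference is hard for general belief networks [8], and for particular LVMs such as restricted Boltzmann machines [14] and topic models [20]. Recovering natural parameters from mean parameters is also hard [5]. More general theorems classify the interactions on a finite domain that are hard on arbitrary graphs [6], or show that graphs of large treewidth are hard for suitable potentials [7, 12]. In these results, either the latent distribution is a particular one or the reduction gets to choose it. A converse to conjugation must let the modeller choose the prior, whether discrete or continuous, and must find hard instances in the interactions alone.

In this paper we prove such a converse. We measure a prior by the number $N$ of states that can be told apart at inverse-polynomial resolution. Under standard complexity hypotheses, non-Gaussian observables force any exact algorithm to take time $N^{1-o(1)}$. This holds even when the prior is a product distribution or a Markov chain. Every such model is thus as expensive as an unstructured mixture with $N$ components. With Gaussian observables, any exact algorithm already computes the log-partition function of the conjugate family. The first two examples of [18], mixtures and Gaussian observables, are therefore the only sources of exact inference in our setting, apart from quadrature over priors that are close to small mixtures.

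The proof has two parts. We first combine weakly connected observable units so that all but one of their cumulants cancel, which turns an inference algorithm into an algorithm for polynomial moments of the prior. We then hash the latent space onto the assignments of a Boolean formula, without knowing anything about the prior.

Several of our tools have precedents. Prescribed power sums are used in approximation theory [9]. High moments and powers of linear forms are used in polynomial integration [2, 3]. Our hashing argument follows Valiant and Vazirani [22], with sinusoidal hash functions like those of [17]. To our knowledge, the resulting lower bounds and classifications are new. All proofs are in the Appendix.

## 2. Background

We write $n$ for the number of observable units, $m$ for the latent dimension, and $b$ for the number of bits of precision. Bold letters denote vectors and matrices. Unless stated otherwise, $\mathbb E$ is expectation under the prior.

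### 2.1 Exponential Families

Each observable unit follows a fixed exponential family $\mathcal M_X$ with densities
$$q(x;\theta)=\exp(\theta s(x)-\psi(\theta)),\qquad \theta\in\Theta .$$
We place the origin in the interior of $\Theta$ and normalize the base measure so that $\psi(0)=0$. We assume that $s$ is not almost surely constant.

The cumulants of the family are $\kappa_d=\psi^{(d)}(0)$. The family is *Gaussian* if $\kappa_d=0$ for all $d\ge3$. Marcinkiewicz's theorem [15] states that otherwise infinitely many cumulants are nonzero. Our sharpest bound needs a quantitative form of this property.

**Definition 2.1.** The family $\mathcal M_X$ is *strongly non-Gaussian* if there is a constant $C$ such that, for every $D\ge2$, some $d\in[D,D^C]$ satisfies $|\kappa_d|\ge2^{-D^C}$.

**Proposition 2.2.** *A non-Gaussian family is strongly non-Gaussian if, under the base measure, $s(X)$ is infinitely divisible or $\exp(|s(X)|^{1+\alpha})$ is integrable for some $\alpha>0$.*

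This covers the Bernoulli, binomial, Poisson, negative binomial, gamma and inverse Gaussian families, and every family with a bounded statistic.

Restricting a family with several parameters to a rational line gives a one-parameter family and an easier computational problem. Our lower bounds therefore also cover categorical, von Mises and Conway–Maxwell–Poisson units, as well as normal units whose precision depends on $Z$.

### 2.2 Free Latent Variable Models

For each $m$, let $\pi_m$ be a probability distribution on $\mathbb R^m$. We identify the latent variable $Z$ with its vector of features, so this includes discrete and structured latent spaces. Unit $i$ receives the natural parameter $\ell_i(\mathbf z)=\theta_i+\mathbf w_i\cdot\mathbf z$. We write $\boldsymbol\ell=(\ell_1,\dots,\ell_n)$, and $\|\boldsymbol\ell\|$ for the sum of the absolute values of all its coefficients. The model is *free* in that $n$, the biases $\theta_i$ and the interactions $\mathbf w_i$ are not tied by any constraint.

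In the *directed model* we draw $Z\sim\pi_m$, and then draw each $X_i\sim q(\,\cdot\,;\ell_i(Z))$ independently. The posterior is normalized by the observable density
$$\Phi(\boldsymbol\ell)=\mathbb E\exp\sum_i\big(s(x_i)\ell_i(Z)-\psi(\ell_i(Z))\big).\tag{2.1}$$
In the *harmonium*, $\pi_m$ is the prior in the absence of interactions. The joint density is proportional to $\exp\sum_i s(x_i)\ell_i(\mathbf z)$, and is normalized by
$$\Phi(\boldsymbol\ell)=\mathbb E\exp\sum_i\psi(\ell_i(Z)).\tag{2.2}$$
Our results hold for both constructions unless we say otherwise.

Throughout, we assume that the priors are uniformly scaled and that weakly coupled models exist. Precisely, with $Z_0=1$, there is an $\epsilon_0>0$ such that for all $m$ and $0\le j\le m$,
$$\mathbb Ee^{|Z_j|}\le3,\qquad \pm\epsilon_0Z_j\in\Theta\ \text{ a.s.},\qquad\text{and, for harmoniums,}\quad \mathbb Ee^{\psi(\pm\epsilon_0Z_j)}\le3.\tag{2.3}$$
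By convexity, $\epsilon_0$ may be decreased at will. We call the priors *bounded* if they are supported in $[-1,1]^m$, in which case (2.3) is automatic.

Let $\mathbf s_Z(\mathbf z)$ be a statistic whose first block is $\mathbf z$, and let $\psi_Z(\boldsymbol\eta)=\log\mathbb Ee^{\boldsymbol\eta\cdot\mathbf s_Z(Z)}$. The conjugation equation of [18] reads
$$\sum_i\psi(\ell_i(\mathbf z))=\boldsymbol\rho\cdot\mathbf s_Z(\mathbf z)+\chi\tag{2.4}$$
on the support of $\pi_m$. When it holds, the logarithms of (2.1) and (2.2) are respectively
$$\sum_is(x_i)\theta_i-\chi+\psi_Z\Big(\sum_is(x_i)\mathbf w_i-\boldsymbol\rho\Big)\qquad\text{and}\qquad\chi+\psi_Z(\boldsymbol\rho),\tag{2.5}$$
where the $\mathbf w_i$ are padded with zeros.

### 2.3 Exact Inference

Even a closed formula is evaluated to finite precision. What distinguishes it from Monte Carlo is that $b$ bits cost time polynomial in $b$ rather than exponential in $b$.

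An instance of our problem consists of $m$, $b$, rational parameters $\boldsymbol\ell$ and, for directed models, the observations. Its size $\sigma$ is its description length plus $m+b$, plus $\max_i|s(x_i)|$ if there are observations.

**Definition 2.3.** A free model *admits exact inference* if some algorithm computes $\log\Phi(\boldsymbol\ell)$ to within $2^{-b}$ in time $\sigma^{O(1)}$ whenever $\|\boldsymbol\ell\|\le\epsilon_0$.

Asking only for small parameters makes our lower bounds stronger. We allow randomized algorithms, whose failure probability can be made exponentially small by taking medians.

**Definition 2.4.** The function $\psi_Z$ is *tractable* if it can be computed in time polynomial in $m$, $b$, $\|\boldsymbol\eta\|_1$ and the description length of $\boldsymbol\eta$. A free model is *tractably conjugated* if there are statistics $\mathbf s_Z$ of dimension $m^{O(1)}$ such that:

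- $\psi_Z$ is tractable, and
- Equation (2.4) holds whenever $\|\boldsymbol\ell\|\le\epsilon_0$, with $\boldsymbol\rho$ and $\chi$ polynomially bounded and computable in polynomial time.

We use the randomized forms of two standard hypotheses [11], where $v$ is the number of Boolean variables. The *exponential time hypothesis* (ETH) states that, for some $\delta>0$, 3-SAT cannot be decided in time $O(2^{\delta v})$. Its *strong* form (SETH) states that for each $\epsilon>0$ there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{(1-\epsilon)v})$. *Nonuniform* ETH is the first statement with circuit size in place of time.

## 3. The Boundary of Exact Inference

### 3.1 From Inference to Moments

A polynomial in $\mathbf z$ is *$k$-local* if it is given as a sum of terms, each an explicit polynomial in at most $k$ linear functions of $\mathbf z$. These linear functions may involve all $m$ coordinates, and all coefficients may be complex.

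**Lemma 3.1 (The Moment Lemma).** *Fix $k$, and suppose we have an oracle for $\log\Phi$ on instances with $\|\boldsymbol\ell\|\le\epsilon_0$. Let $d\ge2$ satisfy $\kappa_d\ne0$, and let $P$ be a $k$-local polynomial of degree at most $d$. Then for any integer $p\ge1$ we can compute $\mathbb E[P(Z)^p]$ to within $2^{-b}$. The running time and query sizes are polynomial in $m$, $p$, $b$, $d$, the description length of $P$, and $\log(2+1/|\kappa_d|)$.*

For Gaussian units the lemma yields moments of quadratic polynomials, which are what the conjugate family describes. For any other family it yields polynomials of arbitrarily high degree.

### 3.2 Distributed Priors

**Definition 3.2.** Let $N_m(L)$ be the largest number of Borel sets in $\mathbb R^m$ that each have $\pi_m$-probability at least $2^{-L}$ and lie pairwise at sup-norm distance at least $1/L$. The priors are *distributed* if, for some polynomial $L(m)$, the numbers $N_m=N_m(L(m))$ satisfy
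$$\log N_m/\log m\to\infty .$$

For a prior on $\{0,1\}^m$ whose atoms have probability at least $2^{-L}$, the number $N_m(L)$ is simply the size of the support. In general it controls both the size of an approximating mixture and the information that the latent variables carry.

**Proposition 3.3.** *Let $\pi_m$ be bounded, let $L\ge100m^2$ be an integer, and let $N=N_m(L)$.*

*(a) If $\pi_m$ has a Lebesgue density bounded by $F$, then $N\ge(L/6)^m/(2F)$.*

*(b) Suppose a directed model satisfies $\mathrm{KL}(q_{X\mid\mathbf z}\,\|\,q_{X\mid\mathbf z'})\le J\|\mathbf z-\mathbf z'\|_\infty^2$ on the support of $\pi_m$. Then $q_X$ is within divergence $13J/L^2$ of a mixture of at most $N$ of the densities $q_{X\mid\mathbf z}$, and*
$$I(X;Z)\le\log N+13J/L^2 .$$

Bounded priors are therefore distributed whenever they have densities of size $m^{O(m)}$. They are also distributed whenever a model with polynomially bounded $J$ conveys $\omega(\log m)$ nats about $Z$. Our main theorem applies to all such priors.

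**Theorem 3.4 (The Enumeration Theorem).** *Let $\mathcal M_X$ be strongly non-Gaussian, and let $\pi_m$ be any distributed priors with $\mathbb Ee^{Z_j^2}\le3$ for all $m$ and $j$.*

*(a) Under ETH, the free model does not admit exact inference.*

*(b) Suppose also that $\log N_{m+1}/\log N_m\to1$. Under SETH, for every $\epsilon>0$, no algorithm solves the problem of Definition 2.3 in time $N_m^{1-\epsilon}\sigma^{O(1)}$.*

The exponent in (b) is optimal. If $\psi$ is computable in polynomial time and the prior has $N_m$ atoms that can be listed at polynomial cost each, then summing over them takes time $N_m\sigma^{O(1)}$.

A family whose cumulants have very long gaps escapes Definition 2.1, but it can gain at most a quasi-polynomial number of states.

**Theorem 3.5.** *Let $\mathcal M_X$ be any non-Gaussian family. Suppose that the priors are bounded and that $\log N_m/\log^3m\to\infty$. Under nonuniform ETH, the free model does not admit exact inference.*

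### 3.3 The Necessity of Conjugation

We call the priors *small mixtures* if they are supported on $m^{O(1)}$ points whose locations and probabilities can be computed in polynomial time.

**Theorem 3.6 (The Converse to Conjugation).** *Assume ETH. Let $\mathcal M_X$ be Gaussian or strongly non-Gaussian, and suppose that $s$, and $\psi$ near $0$, are computable in polynomial time. Let the priors be bounded, and either distributed or small mixtures. Then the following are equivalent.*

1. *The free model admits exact inference.*
2. *The free model is tractably conjugated.*
3. *Either the priors are small mixtures, or $\mathcal M_X$ is Gaussian and the family with base measure $\pi_m$ and statistic $(\mathbf z,\mathbf z\otimes\mathbf z)$ has a tractable log-partition function.*

Some condition on the priors is needed. A uniform prior on an interval can be handled by numerical quadrature without any conjugation. Proposition 3.3(b) shows that exceptions with polynomially bounded $N_m(L)$ are close to mixtures of polynomial size.

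## 4. Example Free Models

### 4.1 Structured Discrete Priors

Markov chains, tree-structured Ising models and random spanning trees have exponentially many states and tractable log-partition functions. They are therefore natural candidates for the latent part of an exact model.

Theorem 3.4 applies to all of them, provided their atoms have probability at least $2^{-m^{O(1)}}$. Once such a prior is freely connected to Bernoulli or Poisson units, its structure gives no polynomial saving over enumeration. For a binary Markov chain of length $m$ with fixed positive transition probabilities, for example, SETH excludes time $2^{(1-\epsilon)m}\sigma^{O(1)}$.

### 4.2 Independent Latent Variables

For product priors we obtain a complete classification that needs neither Definition 2.1 nor ETH.

**Theorem 4.1.** *Let $\pi_m=\nu^{\otimes m}$, where $\nu$ is not a point mass. Unless $\nu$ and $\mathcal M_X$ are both Gaussian, the problem of Definition 2.3 is #P-hard under polynomial-time Turing reductions.*

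When both are Gaussian, $\Phi$ is a Gaussian integral and reduces to linear algebra. Thus, if #P is intractable, factor analysis is the only model of this form with exact inference. The hard cases include sigmoid belief networks, restricted Boltzmann machines, logistic item response models and Poisson factor analysis. They also include noisy independent component analysis for every non-Gaussian source with exponential tails.

### 4.3 Population Codes and Quadrature

In practice, Poisson or logistic observations of a few Gaussian factors are integrated on a grid, at a cost exponential in the number of factors. This dependence cannot be avoided.

**Corollary 4.2.** *Let $\mathcal M_X$ be strongly non-Gaussian. Suppose that $\mathbb Ee^{Z_j^2}\le3$, and that each $\pi_m$ has a density bounded away from zero on $[-1,1]^m$. Under ETH, no algorithm solves the problem of Definition 2.3 in time $f(m)\sigma^{o(m)}$, for any function $f$.*

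The population codes of [18] obtain conjugation by constraining the sum of the tuning curves. Our results show that for high-dimensional stimuli, some constraint on the connectivity is necessary, whatever algorithm is used to read out the code.

## 5. Fitting Free Models

Learning requires the gradient of $\log\Phi$ rather than its value. In a directed model this is the negative gradient of the pointwise cross-entropy. In a harmonium it consists of the model expectations $\mathbb E_Q[s(X_i)Z_j]$. One might hope that gradients are easier to compute, or that hard parameters are too special to arise in training.

**Theorem 5.1.** *For bounded priors, the Moment Lemma remains true if its oracle is replaced by either of the following.*

*(a) An oracle for the gradient of $\log\Phi$ with respect to the biases and interactions.*

*(b) An oracle for $\log\Phi$ that, for each $m$, $n$, $b$ and observation, is correct with probability at least $1-1/n$ on random parameters. Here the $n(m+1)$ coefficients are independent and uniform on $[-\varsigma,\varsigma]$, where $\varsigma=\epsilon_1/(n(m+1))$ for a sufficiently small constant $\epsilon_1$, and their digits are supplied on demand.*

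*In case (b) the reduction is randomized. All the lower bounds above therefore hold for these two problems.*

Hardness is thus present at a small random initialization. In that regime, for observations of bounded magnitude, the integrands in (2.1) and (2.2) are bounded. Averaging $O(\epsilon^{-2})$ samples from the prior then estimates $\Phi$ to within $\epsilon$. Whenever the prior can be sampled, the same instances are easy to approximate and hard to evaluate exactly.

## 6. Discussion

Conjugation is an algebraic property, and there was no evident reason why every exact algorithm should depend on it. We have shown that, for free models with bounded distributed priors, every exact algorithm does. A model cannot combine standard non-Gaussian observables, unconstrained interactions, a distributed latent code and exact inference.

Each of these four properties can be given up in a useful way. Gaussian observables allow rich latent structure, as in hierarchical mixtures of Gaussians [19]. Constrained interactions give hidden Markov models and conjugated population codes. Few latent states give mixtures. Approximation, which our results do not restrict, gives the remaining models in common use.

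Three questions remain open. We do not know whether the exponent 3 in Theorem 3.5 can be lowered to 1. We have not classified priors for which $\log N_m/\log m$ is unbounded but does not tend to infinity, since our reduction then applies only at some input lengths. Finally, we have shown that constraints on the interactions are necessary, but not which constraints suffice. An answer would have to include both the conjugation equation and bounded treewidth.

## Appendix: Proofs

We write $\mathrm{poly}$ for a polynomial in the inputs of the algorithm under discussion. Real and complex numbers of magnitude $2^{\mathrm{poly}}$ are represented by approximations with polynomially many bits. The roots of a monic polynomial with such coefficients can be approximated to this precision in polynomial time [16].

For directed models, our reductions set every observation equal to one fixed outcome $x_0$. In both constructions we then have
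$$\Phi(\boldsymbol\ell)=\mathbb E\exp\sum_i\phi(\ell_i(Z)),$$
with $\phi(u)=s(x_0)u-\psi(u)$ or $\phi=\psi$. Write $\phi(u)=\sum_{d\ge1}\phi_du^d$, so that $\phi_d=\pm\kappa_d/d!$ for $d\ge2$. Fix $r\in(0,1]$ such that $\phi$ is analytic and bounded by 1 on the complex disc $|u|\le r$. By Schwarz's lemma, $|\phi(u)|\le|u|/r$ on this disc.

### Proof of Proposition 2.2

Suppose that $s(X)$ is infinitely divisible and not Gaussian. Its Lévy measure $\lambda$ is then nonzero. For even $d\ge4$,
$$\kappa_d=\int y^d\,\lambda(dy)\ge\delta^d\lambda(|y|>\delta),$$
and the last factor is positive for small $\delta$. This gives the claim.

Under the tail condition, $e^\psi$ extends to an entire function of finite order. If it had no zeros, Hadamard's factorization theorem would make $\psi$ a polynomial, contradicting Marcinkiewicz's theorem. Let $\zeta_1,\dots,\zeta_h$ be its distinct zeros of least modulus $R$, with multiplicities $n_j$. Subtracting the corresponding poles from $\psi'$ gives
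$$\frac{R^d\kappa_d}{(d-1)!}=-\sum_jn_j(R/\zeta_j)^d+o(1).$$
The sums on the right for $d=D,\dots,D+h-1$ are obtained by applying a fixed invertible Vandermonde matrix to the vector $(n_j(R/\zeta_j)^D)_j$, whose norm is at least 1. One of these sums is therefore bounded away from zero, uniformly in $D$. This proves the claim for large $D$, and increasing $C$ covers the remaining values. ∎

### Proof of Lemma 3.1

For complex $\boldsymbol\ell$, define
$$\Psi(t)=\exp\sum_i\phi(t\ell_i(Z)),\qquad G_D(\boldsymbol\ell)=\mathbb E\,[t^D]\Psi(t),$$
where $[t^D]$ extracts a Taylor coefficient at $0$. Then $G_D$ is a homogeneous polynomial of degree $D$ in the coefficients of $\boldsymbol\ell$. We first show that the oracle computes $G_D$.

*Step 1: bounds on the coefficients.* By homogeneity we may assume that $\|\boldsymbol\ell\|\le1$. Then $S=\sum_i|\ell_i(Z)|$ is at most a convex combination of the $|Z_j|$. Hence $\mathbb Ee^S\le3$ and $\mathbb ES^j\le3\,j!$.

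For fixed $Z$, the function $\Psi$ is analytic and bounded by $e$ on $|t|\le r/S$. Therefore
$$|[t^j]\Psi|\le e\,(S/r)^j .\tag{A.1}$$
For general $\boldsymbol\ell$ this gives $|G_D(\boldsymbol\ell)|\le3e\,D!\,(\|\boldsymbol\ell\|/r)^D$. By Cauchy's estimate, $G_D$ is $2^{\mathrm{poly}}$-Lipschitz on arguments of magnitude $2^{\mathrm{poly}}$. Its arguments may thus be rounded to polynomially many bits.

*Step 2: real parameters.* Let $\boldsymbol\ell$ and $t$ be real, with $\|\boldsymbol\ell\|\le1$ and $|t|\le\frac12\min(r,\epsilon_0)$. We claim that $\mathbb E\Psi(t)^2\le3$.

In a directed model $\phi$ is concave, so $\phi(u)\le\phi_1u\le|u|/r$ on $\Theta$, and $\Psi(t)^2\le e^S$. In a harmonium, write $\ell_i(Z)=\sum_{j=0}^ma_{ij}Z_j$. Convexity and $\psi(0)=0$ give
$$2\sum_i\psi(t\ell_i(Z))\le\sum_{i,j}\frac{2|ta_{ij}|}{\epsilon_0}\,\psi\big(\operatorname{sign}(ta_{ij})\,\epsilon_0Z_j\big).$$
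The weights sum to at most 1, so the claim follows from Jensen's inequality and (2.3).

Now put $U=|t|S/r$. If $U\le\frac12$, then (A.1) bounds the Taylor remainder of $\Psi$ after degree $D$ by $2eU^{D+1}$. If $U>\frac12$, the remainder is at most $\Psi(t)+e\sum_{j\le D}U^j$. In either case it is at most $(\Psi(t)+2e)(2U)^{D+1}$. The Cauchy–Schwarz inequality then gives
$$\Big|\Phi(t\boldsymbol\ell)-\sum_{j\le D}G_j(\boldsymbol\ell)t^j\Big|\le\Lambda|t|^{D+1},\qquad\Lambda=2^{O(D\log(D+1))}.$$
Consequently the finite difference
$$\frac1{D!\,\eta^D}\sum_{j=0}^D(-1)^{D-j}\binom Dj\Phi(j\eta\boldsymbol\ell)$$
is within $2^DD^{D+1}\Lambda\eta$ of $G_D(\boldsymbol\ell)$. We take $\eta=2^{-\mathrm{poly}}$ and request $\log\Phi$ to within $\eta^{D+1}$. Since $\Phi\le\sqrt3$ at these points, this computes $G_D(\boldsymbol\ell)$ to any polynomial number of bits.

*Step 3: complex parameters.* For real $\boldsymbol\ell'$ and $\boldsymbol\ell''$, the function $y\mapsto G_D(\boldsymbol\ell'+y\boldsymbol\ell'')$ is a polynomial of degree at most $D$. We evaluate it at $y=0,\dots,D$ and interpolate to $y=\sqrt{-1}$. This multiplies errors by at most $2^{\mathrm{poly}}$.

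*Step 4: isolating one cumulant.* Let $D=dp$, and define $\tau_1,\dots,\tau_D\in\mathbb C$ by
$$\prod_{\alpha=1}^D(1-\tau_\alpha u)=\sum_{j=0}^p\frac{(-u^d/d)^j}{j!}.$$
The $\tau_\alpha$ are the roots of a monic polynomial with coefficients of modulus at most 1, so $|\tau_\alpha|\le2$. The right side equals $e^{-u^d/d}$ modulo $u^{D+1}$. Taking logarithms gives
$$\sum_\alpha\tau_\alpha^j=\mathbf 1\{j=d\},\qquad1\le j\le D.\tag{A.2}$$
Hence $\sum_\alpha\phi(\tau_\alpha u)\equiv\phi_du^d$ modulo $u^{D+1}$.

Suppose that $P=\sum_lf_l^d$ for affine functions $f_l$. Use one unit for each product $\tau_\alpha f_l$. Then $\Psi(t)\equiv\exp(\phi_dt^dP(Z))$ modulo $t^{D+1}$, and so
$$G_D=\phi_d^{\,p}\,\mathbb E[P(Z)^p]/p!\,.$$
The case $P=1$, $p=1$ computes $\phi_d$ itself. Dividing by $\phi_d^{\,p}$ costs polynomially many bits.

*Step 5: local polynomials.* Homogenize each term of $P$ to degree $d$ in $\mathbf y=(1,y_1,\dots,y_k)$, where the $y_j$ are its linear functions. For a multi-index $\boldsymbol\mu$ of total degree $d$, taking finite differences in $\boldsymbol\beta$ gives
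$$d!\,\mathbf y^{\boldsymbol\mu}=\sum_{\mathbf 0\le\boldsymbol\beta\le\boldsymbol\mu}(-1)^{d-|\boldsymbol\beta|}\binom{\boldsymbol\mu}{\boldsymbol\beta}(\boldsymbol\beta\cdot\mathbf y)^d.\tag{A.3}$$
Each term is thus a linear combination of at most $(d+1)^{k+1}$ $d$th powers of affine functions. We absorb the coefficients by taking complex $d$th roots, and apply Step 4. ∎

### Proof of Proposition 3.3

Partition $[-1,1]^m$ into cubes of side $1/L$, and call a cube heavy if it has probability at least $2^{-L}$. The other cubes have total probability at most $(2L)^m2^{-L}\le L^{-2}$.

Choose a maximal family of heavy cubes at pairwise distance at least $1/L$. It has at most $N$ members. Pick a point of the support in each, and let $\hat Z$ be the chosen point nearest to $Z$. By maximality, $\|Z-\hat Z\|_\infty\le3/L$ on every heavy cube.

Thus $N$ cubes of side $6/L$ carry probability at least $\frac12$, which proves (a).

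For (b), we have $\mathbb E\|Z-\hat Z\|_\infty^2\le9/L^2+4/L^2$, and therefore
$$\mathbb E\,\mathrm{KL}(q_{X\mid Z}\,\|\,q_{X\mid\hat Z})\le13J/L^2,$$
where $q_{X\mid\hat Z}$ denotes the likelihood evaluated at the point $\hat Z$. By convexity, this bounds the divergence of $q_X$ from the mixture $\mathbb E\,q_{X\mid\hat Z}$. It also bounds $I(X;Z\mid\hat Z)$, because the true conditional law of $X$ given $\hat Z$ minimizes this expected divergence. Finally, $I(X;Z)\le H(\hat Z)+I(X;Z\mid\hat Z)$. ∎

### Proof of Theorem 3.4

We use the following test. For positive integers $c$ and $L$, put $p=4c(L+4)$ and $T=(1-\frac1{2c})^p\ge2^{-p}$. If $0\le R\le1$, then
$$\begin{aligned}R\le1-\tfrac1{2c}\ \text{ a.s.}&\implies\mathbb ER^p\le T,\\ \pi_m\big(R\ge1-\tfrac1{4c}\big)\ge2^{-L-2}&\implies\mathbb ER^p\ge4T.\end{aligned}\tag{A.4}$$
The second line holds because $(1-\frac1{4c})/(1-\frac1{2c})\ge1+\frac1{4c}$ and $(1+\frac1{4c})^{4c}\ge2$.

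**Lemma A.1.** *Let $\mathcal M_X$ be strongly non-Gaussian, assume that $\mathbb Ee^{Z_j^2}\le3$, and fix $k$. There is a randomized algorithm with an oracle for $\log\Phi$ that takes $m$, $L$ and a $k$-CNF formula with $v$ variables and $c$ clauses. Its running time and query sizes are polynomial in $m,L,v,c$. It rejects every unsatisfiable formula. If $N_m(L)\ge2^v$, it accepts every satisfiable formula with probability at least $1/20$.*

*Proof. Step 1: hashing the latent space.* Let $K=7Lv$ and $\gamma=1/(8v)$. For $j=1,\dots,v$, draw $\boldsymbol\xi_j$ uniformly from $[0,K]^m$ and $\beta_j$ uniformly from $[0,2\pi]$, all independently. Set
$$h_j(\mathbf z)=\sin(\boldsymbol\xi_j\cdot\mathbf z+\beta_j).$$
For a literal $\lambda$, let $h_\lambda=h_j$ if $\lambda$ is variable $j$, and $h_\lambda=-h_j$ if it is its negation.

Fix any assignment, and let $\mathcal G$ be the set of $\mathbf z$ at which $h_\lambda(\mathbf z)\ge4\gamma$ for all $v$ true literals. We claim that if $N=N_m(L)\ge2^v$, then
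$$\Pr\big(\pi_m(\mathcal G)\ge2^{-L-2}\big)\ge1/20,\tag{A.5}$$
where $\Pr$ refers to the random hash.

For fixed $\mathbf z$, the $v$ phases are independent and uniform modulo $2\pi$. Hence $\Pr(\mathbf z\in\mathcal G)=\omega$, where
$$\omega=\Big(\frac12-\frac{\arcsin4\gamma}{\pi}\Big)^v\ge\Big(\frac12-2\gamma\Big)^v\ge2^{-v-1}.$$

Next suppose that $\|\mathbf z-\mathbf z'\|_\infty\ge1/L$. Condition on all coordinates of $\boldsymbol\xi_j$ except one that attains this distance. The phase difference $\boldsymbol\xi_j\cdot(\mathbf z'-\mathbf z)$ is then uniform on an interval of length at least $7v$. Modulo $2\pi$, its density is at most $1+1/v$ times the uniform density. The phase at $\mathbf z$ is uniform and independent of $\boldsymbol\xi_j$, so
$$\Pr(\mathbf z,\mathbf z'\in\mathcal G)\le(1+1/v)^v\omega^2\le3\omega^2.$$

Let $A_1,\dots,A_N$ be the sets of Definition 3.2, and let $Y=\frac1N\sum_a\pi_m(\mathcal G\mid A_a)$. The mean of $Y$ is $\omega$. Since $N\omega\ge\frac12$, its second moment is at most $\omega/N+3\omega^2\le5\omega^2$. By the Paley–Zygmund inequality, $Y\ge\omega/2$ with probability at least $1/20$. On that event $\pi_m(\mathcal G)\ge2^{-L}NY\ge2^{-L-2}$, which proves (A.5).

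*Step 2: a smooth fraction of satisfied clauses.* Define the polynomial
$$g(h)=\Pr\Big(\mathrm{Bin}\big(M,\tfrac{1+h}2\big)\le M(\tfrac12+\gamma)\Big),$$
where $M=\mathrm{poly}$ is chosen so that $e^{-2M\gamma^2}\le1/(4ck)$. It has degree at most $M$ and maps $[-1,1]$ into $[0,1]$. By Hoeffding's inequality, $g\ge1-\frac1{4ck}$ on $[-1,0]$, and $g\le\frac1{4ck}$ on $[4\gamma,1]$. Let
$$R(\mathbf z)=1-\frac1c\sum_{\text{clauses }C}\ \prod_{\lambda\in C}g(h_\lambda(\mathbf z))\ \in[0,1].$$

Suppose the formula is unsatisfiable. For any $\mathbf z$, make variable $j$ true when $h_j(\mathbf z)>0$. Some clause is violated, and all its literals have $h_\lambda(\mathbf z)\le0$. Its product is at least $\frac12$, so $R\le1-\frac1{2c}$ everywhere.

Suppose instead that $\mathcal G$ is defined by a satisfying assignment. On $\mathcal G$, every clause has a factor of at most $\frac1{4c}$, so $R\ge1-\frac1{4c}$ there.

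By (A.4) and (A.5), it suffices to compute $\mathbb ER^p$ to within $T$, and to accept when the result exceeds $\frac52T$.

*Step 3: reduction to a polynomial moment.* Let $B=kMK$. The function $t\mapsto R(t\mathbf z)$ is entire of exponential type at most $B\|\mathbf z\|_1$, and is bounded by 1 on the real line. By Bernstein's inequality [4, Chapter 11], its $D$th derivative is bounded there by $(B\|\mathbf z\|_1)^D$. The Taylor polynomial $P$ of $R$ of degree $D-1$ therefore satisfies
$$|R(\mathbf z)-P(\mathbf z)|\le(B\|\mathbf z\|_1)^D/D!.$$

Since $|y|^a\le a^{a/2}e^{y^2}$ for $a\ge1$, the $L^a(\pi_m)$ norm of $\|Z\|_1$ is at most $3m\sqrt a$. Taking $D=300B^2m^2p$, we obtain
$$\|R-P\|_{L^p(\pi_m)}\le\frac{(3Bm\sqrt{Dp})^D}{D!}\le\big(3eBm\sqrt{p/D}\big)^D\le2^{-D}.$$
Because $|R|\le1$, Minkowski's inequality gives
$$|\mathbb EP^p-\mathbb ER^p|\le(1+2^{-D})^p-1\le T/2.$$

Each clause involves at most $k$ of the functions $\boldsymbol\xi_j\cdot\mathbf z$, so $P$ is $k$-local. Its coefficients are found by arithmetic on truncated power series. Since $\mathbb EP^p$ is $2^{\mathrm{poly}}$-Lipschitz in the hash parameters, only polynomially many of their digits need to be drawn.

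By Definition 2.1, some $d\in[D,D^C]$ has $|\kappa_d|\ge2^{-D^C}$. We compute these cumulants with the oracle, as in Step 4 of the Moment Lemma, and select one of modulus at least $2^{-D^C-1}$. The Moment Lemma then computes $\mathbb EP^p$ to within $T/2$. ∎

We now prove the theorem. We may assume that $c\le(2v)^k$, and we repeat the algorithm of Lemma A.1 a constant number of times to raise its acceptance probability above $2/3$.

(a) Fix $\delta>0$. Given a 3-CNF formula, take $m=\lceil2^{\delta v}\rceil$ and $L=L(m)$. For large $v$ we have $N_m\ge m^{1/\delta}\ge2^v$. Exact inference would then decide the formula in time $2^{O(\delta v)}$, where the implied constant does not depend on $\delta$. Since $\delta$ is arbitrary, this contradicts ETH.

(b) Suppose such an algorithm exists, with $\epsilon<1$, and fix $k$. Let $m_v$ be the least $m$ with $N_m\ge2^v$. Since $m_v\to\infty$ and $N_{m_v-1}<2^v$, the two growth assumptions give
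$$m_v=2^{o(v)},\qquad N_{m_v}=2^{(1+o(1))v}.$$
At $m=m_v$, the algorithm of Lemma A.1 therefore takes time $2^{(1-\epsilon+o(1))v}$.

We need not know $m_v$. We run the algorithm for every $m\le2^{\epsilon v/4}$, stop each run after $2^{(1-\epsilon/2)v}$ steps, and accept if any run accepts. No run accepts an unsatisfiable formula, and for large $v$ the run at $m_v$ finishes. This decides $k$-SAT in time $2^{(1-\epsilon/4+o(1))v}$ for every $k$, contradicting SETH. ∎

### Proof of Theorem 3.5

We replace hashing with a shattering argument adapted from Alon et al. [1]. Fix $\delta>0$ and a large $v$, and put
$$m=\lceil2^{\delta v}\rceil,\quad L=L(m),\quad c=8v^3,\quad J=128cL,\quad Q=3mJ^2=m^{O(1)}.$$
Partition $[-1,1]^m$ into $J^m$ equal cubes. Each of the $N_m$ sets of Definition 3.2 meets a cube of probability at least $2^{-L}J^{-m}$. Choose one such cube for each set. Their centres form a set $\mathcal S$ of $N_m$ points at pairwise distance at least $1/(2L)$.

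A *frame* is a set $I$ of coordinates together with grid values $a_j,a_j'$ for each $j\in I$, where $a_j'-a_j\ge1/(2L)$. A set *shatters* the frame if its projection onto $I$ contains $\prod_{j\in I}\{a_j,a_j'\}$.

We claim that any $\mathcal S'\subseteq\mathcal S$ with at least $Q^h$ points shatters at least $2^h$ frames. For $h=0$, take the empty frame. For $h>0$, form at least $|\mathcal S'|/3$ disjoint pairs of points, and label each pair with a separating coordinate and its two values. Some label $(j,a,a')$ occurs at least $Q^{h-1}$ times. By induction, the subsets on which $z_j=a$ and $z_j=a'$ each shatter at least $2^{h-1}$ frames, none of which involves $j$. The set $\mathcal S'$ shatters all of these frames. Whenever both subsets shatter the same frame, $\mathcal S'$ also shatters its extension by $(j,a,a')$. This proves the claim.

Fewer than $Q^v$ frames have fewer than $v$ coordinates. Since $v\log^2Q=O(\delta^{-1}\log^3m)$, our hypothesis gives $N_m\ge Q^{\lceil v\log_2Q\rceil}$ for large $v$. Hence $\mathcal S$ shatters a frame with $v$ coordinates. We supply this frame as advice.

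Now take a 3-CNF formula with $v$ variables and at most $c$ clauses. Assign one coordinate of the frame to each variable, and let $y_j=(z_j-a_j)/(a_j'-a_j)$. Put $y_\lambda=1-y_j$ for a positive literal and $y_\lambda=y_j$ for a negative one. Define
$$H(\mathbf z)=\sum_C\prod_{\lambda\in C}y_\lambda^2,$$
so that $0\le H\le H_*=c(4L)^6$ on $[-1,1]^m$.

If the formula is unsatisfiable, rounding each $y_j$ at $\frac12$ shows that $H\ge1/64$ everywhere. If it is satisfiable, then on one of the chosen cubes every $y_j$ is within $2L/J=1/(64c)$ of a satisfying assignment. On that cube $H\le16c/(64c)^2\le1/128$.

Apply (A.4) to $R=1-H/H_*$, with $32H_*$ in place of $c$ and $L+m\lceil\log_2J\rceil$ in place of $L$. The polynomial $R$ is 3-local and has degree at most 6. Marcinkiewicz's theorem provides a fixed $d\ge6$ with $\kappa_d\ne0$, so the Moment Lemma applies. Exact inference would thus give circuits of size $m^{O(1)}=2^{O(\delta v)}$ for 3-SAT, for every $\delta>0$. ∎

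### Proof of Theorem 3.6

(3) ⇒ (2). For small mixtures, let $\mathbf s_Z$ consist of $\mathbf z$ and the indicators of the atoms $\mathbf z_a$. Then (2.4) holds with coefficient $\sum_i\psi(\ell_i(\mathbf z_a))$ on the $a$th indicator, and $\psi_Z$ is the logarithm of a short sum. For Gaussian units, the left side of (2.4) is an explicit quadratic polynomial. These are the constructions of [18].

(2) ⇒ (1). Use (2.5).

(1) ⇒ (3). We may assume that the priors are distributed. Bounded priors satisfy $\mathbb Ee^{Z_j^2}\le3$, so Theorem 3.4(a) forces $\mathcal M_X$ to be Gaussian. The polynomial $P=\boldsymbol\eta\cdot(\mathbf z,\mathbf z\otimes\mathbf z)$ is 2-local, and $\kappa_2>0$. The Moment Lemma therefore computes each term of
$$e^{\psi_Z(\boldsymbol\eta)}=\sum_{p\ge0}\mathbb E[P^p]/p!\,.$$
Since $|P|\le\|\boldsymbol\eta\|_1$, the sum is at least $e^{-\|\boldsymbol\eta\|_1}$, and its first $O(\|\boldsymbol\eta\|_1+b)$ terms determine its logarithm to within $2^{-b}$. ∎

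### Proof of Theorem 4.1

Write $\log\mathbb Ee^{uZ_1}=\sum_j\gamma_ju^j$. Both $\kappa_2$ and $\gamma_2$ are positive. By hypothesis there is thus a $k\ge3$, and a pair $(a,a')$ equal to $(k,2)$ or $(2,k)$, with $\kappa_a\gamma_{a'}\ne0$.

We reduce from the permanent of an $h\times h$ zero-one matrix $\mathbf A$, which is #P-hard [21]. Put $p=2h$ and $D=kp$, so that both $a$ and $a'$ divide $D$.

*Step 1: the permanent as a Gaussian moment.* Let $u_1,\dots,u_h$ and $y_1,\dots,y_p$ be standard complex Gaussians, and let $\zeta$ be a standard real Gaussian, all independent. For $i\le h$, put $f_i=\sum_jA_{ij}u_j$ and $f_{h+i}=\bar u_i$. Expanding the product gives the classical identity $\mathbb E\prod_{i=1}^pf_i=\operatorname{per}\mathbf A$. With $y_{p+1}=y_1$, define
$$P=\zeta^{k-3}\sum_{i=1}^py_i\bar y_{i+1}f_i .$$
A term of $P^p$ that uses the $i$th summand $n_i$ times contains the factor $y_i^{n_i}\bar y_i^{\,n_{i-1}}$. Its expectation vanishes unless all the $n_i$ are equal, and hence equal to 1. Therefore
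$$\mathbb EP^p=p!\;\mathbb E[\zeta^{p(k-3)}]\operatorname{per}\mathbf A,\tag{A.6}$$
and the middle factor is positive because $p$ is even.

The polynomial $P$ is homogeneous of degree $k$. By (A.3) we can write $P=\sum_i(\mathbf B\mathbf g)_i^k$, where $\mathbf B$ is a complex matrix of polynomial size and $\mathbf g$ has independent real $N(0,2)$ entries.

*Step 2: a symmetry.* Let $E_j$ be the linear functional on polynomials in variables $\mathbf y$ that is defined by the formal identity $E_j\,e^{\mathbf u\cdot\mathbf y}=\exp\sum_iu_i^j$. In particular, $E_2$ is expectation over $\mathbf g$. For any matrix $\mathbf C$, set
$$S_{a,a'}(\mathbf C)=\frac{E_a^{\mathbf x}E_{a'}^{\mathbf y}(\mathbf x^\top\mathbf C\mathbf y)^D}{D!}=\frac1{(D/a)!}\,E_{a'}\Big(\sum_i(\mathbf C\mathbf y)_i^a\Big)^{D/a}.$$
The second expression follows by applying $E_a^{\mathbf x}$ first. The first expression shows that $S_{2,k}(\mathbf B^\top)=S_{k,2}(\mathbf B)$, and the second shows that this common value is $\mathbb EP^p/p!$. It therefore suffices to compute $S_{a,a'}$ up to a nonzero factor that does not depend on $\mathbf C$.

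*Step 3: realizing $E_{a'}$ with the prior.* Take $\tau_1,\dots,\tau_D$ satisfying (A.2) with $d=a'$. Assign $D$ distinct latent coordinates $Z_{j1},\dots,Z_{jD}$ to column $j$ of $\mathbf C$, and put $Y_j=\sum_\alpha\tau_\alpha Z_{j\alpha}$. The $Y_j$ are independent, and
$$\mathbb Ee^{uY_j}\equiv\exp(\gamma_{a'}u^{a'})\pmod{u^{D+1}}.$$
Comparing moments of total degree $D$ gives
$$\mathbb E\Big(\sum_i(\mathbf CY)_i^a\Big)^{D/a}=\gamma_{a'}^{D/a'}\,(D/a)!\;S_{a,a'}(\mathbf C).$$
The Moment Lemma with $d=a$ computes the left side. By (A.6), we obtain $\operatorname{per}\mathbf A$ multiplied by a factor that depends only on $h$ and has modulus between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. We divide by the result for the identity matrix and round to the nearest integer. ∎

### Proof of Corollary 4.2

Fix $m$. The set $[-1,1]^m$ contains $L^m$ cubes of side $1/L$ at pairwise distance at least $1/L$. For large $L$ each has probability at least $2^{-L}$, so $N_m(L)\ge L^m$.

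Apply Lemma A.1 with $k=3$ and $L=\lceil2^{v/m}\rceil$. Its running time and query sizes are $(mLv)^{O(1)}$, with an exponent independent of $m$. The supposed algorithm would therefore decide 3-SAT in time $2^{(\delta_m+o(1))v}$, where $\delta_m\to0$ as $m\to\infty$. This contradicts ETH. ∎

### Proof of Theorem 5.1

The Moment Lemma uses its oracle only to compute $G_D(\boldsymbol\ell)$ for real $\boldsymbol\ell$ with $\|\boldsymbol\ell\|\le1$. For bounded priors, $\Phi$ is analytic on the complex ball $\|\boldsymbol\ell\|\le r$, where it satisfies $|\Phi-1|\le e^{\|\boldsymbol\ell\|/r}-1$.

(a) The function $F(t)=\log\Phi(t\boldsymbol\ell)$ is analytic and bounded by 1 on $|t|\le r/4$, and $F(0)=0$. The gradient oracle evaluates $F'$ at small real $t$. Finite differences, as in Step 2 of the Moment Lemma, give the first $D$ Taylor coefficients of $F'$. Integrating and exponentiating this truncated series gives $G_D(\boldsymbol\ell)$.

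(b) We use random self-reduction along a line, following Lipton [13]. Let $\epsilon_1\le\min(r/25,\epsilon_0)$. Suppose we need $\Phi(\boldsymbol\ell^*)$ to within $2^{-b}$, where $\boldsymbol\ell^*$ is one of the queries in Step 2 of the Moment Lemma.

Put $h=b+5$, and append zero affine functions until $n\ge6(h+1)$. This does not change $\Phi$. The step size $\eta$ may be taken exponentially small while $n$ remains polynomial, so we may assume that $\boldsymbol\ell^*$ lies in the box $[-\varsigma,\varsigma]^{n(m+1)}$.

Draw $\boldsymbol\ell^0$ uniformly from this box, and let
$$F(y)=\Phi\big((1-y)\boldsymbol\ell^0+y\boldsymbol\ell^*\big).$$
Then $F$ is analytic and bounded by $e$ on $|y|\le12$. Put $\delta=1/(2n(m+1))$. For $0\le y\le\delta$, the argument of $\Phi$ is uniform on a sub-box of relative volume at least $\frac12$, so the oracle errs there with probability at most $2/n$. With probability at least $2/3$, it is correct at all the nodes $y_j=j\delta/h$, $0\le j\le h$.

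For $|y|\le1$, the Taylor polynomial of $F$ of degree $h$ has error at most $2e(|y|/12)^{h+1}$. The Lagrange weights for extrapolating from the nodes to $y=1$ have absolute sum at most $(2e/\delta)^h$. With exact values at the nodes, the extrapolated value is therefore within
$$2e\big((2e/12)^h+12^{-h}\big)\le4e\,2^{-h}<2^{-b-1}$$
of $F(1)=\Phi(\boldsymbol\ell^*)$. Requesting $O(b+h\log(1/\delta))$ bits at each node controls the remaining error. Repeating the procedure and taking medians makes the failure probability exponentially small. ∎
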